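# The Cost of Cross-Validation in Graph Semi-supervised Learning: Leave-One-Out, t-Fold and the p-Laplacian

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate cross-validation (CV) aims to obtain held-out predictions for about the price of one training. We determine when this is possible for transductive learning on a weighted graph with $m$ edges and pairwise loss $|f(u)-f(v)|^p$. For every fixed $1<p<\infty$, a deterministic algorithm computes all leave-one-label-out residuals, to relative error $\varepsilon$ plus additive error $\tau$, from $O(\varepsilon^{-C}\log^4(mW/\tau))$ trainings. Here labels lie in $[0,1]$, $W$ is the ratio of the largest to the smallest weight, and $C$ depends only on $p$. No assumption on sampling, conditioning or stability is needed. For quasi-polynomial $W$ and $1/\tau$, a randomized implementation takes time $m^{1+o(1)}\varepsilon^{-C}$. Under the Orthogonal Vectors Hypothesis, the result cannot be extended in two directions. At $p=1$ and $p=\infty$, the leave-one-out predictions require time $m^{2-o(1)}$ at a small constant accuracy. For every other $p\ne2$, folds of size two require time $m^{2-o(1)}$ at inverse-polylogarithmic accuracy.

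**CCS CONCEPTS:** Computing methodologies → Semi-supervised learning settings; Cross-validation. Theory of computation → Graph algorithms analysis.

**KEYWORDS:** cross-validation, semi-supervised learning, pairwise loss, $p$-Laplacian

## 1 INTRODUCTION

Cross-validation evaluates a learner by withholding labels and predicting them again. Each fold needs its own training, so leave-one-out CV (LOO) with $s$ labels multiplies the training cost by $s$. This is especially expensive in semi-supervised learning, where every training processes all the unlabeled data.

Most accelerations replace retraining by a local expansion, either the infinitesimal jackknife [8] or a Newton step [17, 20]. Recent work makes these formulas cheaper [15] and analyzes them for nonsmooth penalties [13]. Zhu and Liu [22] extended the expansion to objectives with a pairwise loss, and proposed it for $t$-fold CV with any $t$. The guarantees in this line rely on curvature and smoothness bounds, or on a random design, to ensure that one label has a small or nearly linear effect.

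That premise fails on graphs. A graph learner has one parameter per vertex, and removing a label can move a whole neighborhood by a constant amount. For the quadratic loss [23], LOO has a closed form [21], which the random projections of [18] approximate in near-linear time. Both steps use linearity. Other exponents are widely studied: minimum cuts use $p=1$ [3], large $p$ avoids degeneracy when labels are scarce [7], and Lipschitz learning is the limit $p=\infty$ [11]. For finite $p$ a single model can be trained quickly [5, 14]. For $p\neq 2$, however, we know of no earlier method that approximates all LOO predictions on sparse graphs in subquadratic worst-case time.

We give such a method and establish its limits. In the table, $p$ is fixed, the weight ratio is quasi-polynomial, and every held-out prediction is required to additive error $\varepsilon$. "Fast" means time $m^{1+o(1)}\mathrm{poly}(1/\varepsilon)$. "Hard" means that time $m^{2-\delta}\mathrm{poly}(1/\varepsilon)$, for any $\delta>0$, would refute the Orthogonal Vectors Hypothesis.

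| Loss | Leave-one-out | $t$-fold, with $t$ part of the input |
|---|---|---|
| $p=2$ | fast (known) | fast (Proposition 5.2) |
| $1<p<\infty$, $p\ne2$ | **fast** (Corollary 4.6) | **hard** for folds of size two (Theorem 5.3) |
| $p=1$ or $p=\infty$ | **hard** (Theorem 5.1) | hard (take $t=s$) |

Our contributions are as follows.

1. **A General Framework.** The algorithm covers every convex loss of differences whose curvature satisfies a doubling condition. This includes all powers $1<p<\infty$, soft labels with such losses, and ridge penalties.

2. **Technical Novelty.** We prove that the responses of a nonlinear network to many separate label changes can be given bounded overlap at almost no cost in total energy (Lemma 4.2). This replaces superposition. Its closest relative is the isolating cuts lemma [1, 12], which concerns $p=1$ and a constant background model.

3. **Algorithm Contribution.** We pool the labels, retrain once per pool and shift size, and decode upper and lower bounds for each label. Polylogarithmically many trainings give every LOO residual to any fixed relative accuracy, up to an inverse-polynomial additive term (Theorem 4.5).

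4. **Theoretical Contribution.** The conditional lower bounds complete the table. In particular, the goal of [22], fast held-out predictions for every $t$, is attainable in this family only at $p=2$.

Section 2 sets up the problem, Section 3 gives the algorithm, and Section 4 analyzes it. Section 5 treats the endpoints and larger folds. Section 6 gives applications and Section 7 concludes. Proofs are in the supplementary material.

## 2 A UNIFIED FRAMEWORK

### 2.1 A General Form

Let $G=(V,E)$ be a connected graph with $m$ edges. Orient the edges arbitrarily and write $\nabla_e f=f(u)-f(v)$ for $e=(u,v)$. A set $S\subseteq V$ of $s\ge2$ vertices has labels $y_i\in[0,1]$. The trained model is

$$\hat f=\arg\min\Big\{F(f):=\sum_{e\in E}\psi_e(\nabla_ef)\ :\ f\in\mathbb R^V,\ f(i)=y_i\text{ for } i\in S\Big\}.\tag{1}$$

A *training* is one solution of (1) with arbitrary real labels. For $A\subsetneq S$, let $\hat f_{\setminus A}$ be the minimizer with the constraints on $A$ removed. The LOO residuals are

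$$r_i=\hat f_{\setminus i}(i)-y_i,\qquad i\in S.$$

For a partition $S_1,\dots,S_t$ of $S$, the $t$-fold predictions are the values $\hat f_{\setminus S_k}(i)$ for $i\in S_k$.

As is usual in transductive learning, a held-out vertex stays in the graph without its label. This differs from [22], where its pairwise terms are deleted too.

**Definition 2.1.** A differentiable loss $\psi$ is *$M$-regular* if $\psi'$ is strictly increasing, $\psi'(0)=0$, and for all real $x,h$,

$$|\psi'(x+h)-\psi'(x)|\le M\,|\psi'(x)-\psi'(x-h)|.$$

This is the quasisymmetry condition of [2], imposed on $\psi'$. Through Section 4, all $\psi_e$ are $M$-regular, and constants depend only on $M$. Put

$$P=2+2M,\qquad \omega_e=\psi_e'(1)-\psi_e'(-1),\qquad W=\max_e\omega_e/\min_e\omega_e .$$

All minimizers exist and are unique. Clipping to $[0,1]$ does not increase $F$, so $|\nabla_e\hat f|\le1$ and $|r_i|\le1$.

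### 2.2 Examples

**2.2.1 $p$-LAPLACIAN LEARNING.** Let $\psi_e(x)=w_e|x|^p$ with $1<p<\infty$. By homogeneity it suffices to check Definition 2.1 for $h=\pm1$. The ratio of the two increments is continuous and positive in $x$, and tends to $1$ as $|x|\to\infty$. Hence $M$ depends only on $p$, and $W$ is the ratio of the extreme weights.

**2.2.2 SOFT LABELS AND REGULARIZATION.** Consider the three-term objective

$$\gamma_S\sum_{i\in S}\ell(f(i)-y_i)+\gamma_P\sum_e w_e|\nabla_ef|^p+\gamma_I\sum_{v}f(v)^2$$

with a regular $\ell$, such as the square loss. Move each label to a new leaf attached to $i$ with edge loss $\gamma_S\ell$. If $\gamma_I>0$, join every original vertex to one new vertex with label $0$. The objective now has the form (1). A leaf whose label is removed takes the value of its neighbor, so its residual is the required LOO residual.

## 3 FAST APPROXIMATE CROSS-VALIDATION

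A local expansion does not suffice for (1). Take a complete bipartite graph with unit weights, labeled $0$ on one side and $1$ on the other. Then $|r_i|=1$ for all $i$, whereas a Newton step gives $1/(p-1)$ at every sample size. We therefore keep the whole Taylor remainder.

### 3.1 Exact Reduction to One Variable

Define

$$D_e(\delta)=\psi_e(\nabla_e\hat f+\delta)-\psi_e(\nabla_e\hat f)-\psi_e'(\nabla_e\hat f)\delta,\qquad \mathcal D(u)=\sum_eD_e(\nabla_eu).$$

Let $g_i=\partial_iF(\hat f)$. The partial derivatives of $F$ at $\hat f$ vanish outside $S$, so

$$F(\hat f+u)=F(\hat f)+\sum_{i\in S}g_iu(i)+\mathcal D(u).\tag{2}$$

For $A\subseteq S$, call $u$ *$(A,a)$-admissible* if it equals $a$ on $A$ and $0$ on $S\setminus A$. Let $u_{A,a}$ minimize $\mathcal D$ among these functions, and define the *capacity* $\mathrm{cap}_A(a)=\mathcal D(u_{A,a})$.

By (2), $\hat f+u_{A,a}$ is the model trained on the labels $y+a\mathbf 1_A$. Thus $u_{A,a}$ costs one training. Also by (2),

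$$r_i=\arg\min_{a\in\mathbb R}\ \{\mathrm{cap}_i(a)+g_ia\}.\tag{3}$$

It remains to approximate all $s$ single-label capacities together.

### 3.2 General Calculation Form

Fix $a>0$ and a target relative accuracy $\kappa$. Negative $a$ is handled by reflecting signs. Let $\eta$ be a sufficiently small constant multiple of $\kappa$, and let $N=\lceil1/\eta\rceil$. Lemmas 4.2 and 4.3 supply parameters $R$ and $\beta$, with $R$ and $1/\beta$ polynomial in $1/\eta$.

Let $K$ be the least prime that is at least $\lceil\log_2s\rceil/\beta$. Assign to the labels distinct polynomials $h_i$ over $\mathbb F_K$ of degree at most $\lceil\log_2s\rceil$. Two of them agree in at most $\beta K$ places. This is the pooling design of Kautz and Singleton [9].

Start with the active set $\mathcal A=S$ and repeat the following round until it is empty.

1. **Pool.** For $\rho,k\in\mathbb F_K$, let $A_{\rho,k}=\{i\in\mathcal A:h_i(\rho)=k\}$. Compute $u_{A_{\rho,k},\,ja/N}$ for $j=1,\dots,N$.

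2. **Bound from below.** For a pool $A\ni i$, put
$$\ell_i(A)=\frac aN\sum_{j=1}^{N-1}\partial_i\mathcal D(u_{A,ja/N}),\qquad L_i=\frac1K\sum_\rho \ell_i(A_{\rho,h_i(\rho)}).$$

3. **Sparsify.** For each $\rho$, write $u_k=u_{A_{\rho,k},a}$. Let $u_{(\nu)}(x)$ be the $\nu$-th largest of the numbers $u_k(x)$, or $0$ if $\nu>K$. Set $v_{\rho,k}=(u_k-u_{(\nu)})_+$, choosing $\nu\in\{2,\dots,R\}$ to minimize $\sum_k\mathcal D(v_{\rho,k})$.

4. **Bound from above.** For $i\in\mathcal A$, define
$$\bar v_i=\frac1K\sum_\rho v_{\rho,h_i(\rho)},\qquad z_i=\frac{(\bar v_i-\eta a)_+}{1-\eta}.\tag{4}$$
Find the component of $i$ in $\{z_i>0\}$ by breadth-first search, evaluating $z_i$ only as needed. Let $U_i$ be the value of $\mathcal D$ at the function equal to $z_i$ on this component and $0$ elsewhere.

5. **Accept.** If $U_i\le(1+\kappa)L_i$, output $\widetilde{\mathrm{cap}}_i(a)=U_i$ and remove $i$ from $\mathcal A$.

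### 3.3 Specific Calculation Formula

Given $\varepsilon$ and $\tau$, set $\kappa=c\,\varepsilon^{P^2+P}$ and $\tau'=c\tau$ for a small constant $c>0$. Let $\mathcal G$ consist of $0$ and the numbers $\pm(1+\kappa)^{-j}$, $j\ge0$, down to the first one of magnitude below $\tau'$. Run Section 3.2 at each nonzero $a\in\mathcal G$, put $\widetilde{\mathrm{cap}}_i(0)=0$, and return

$$\tilde r_i\in\arg\min_{a\in\mathcal G}\ \{\widetilde{\mathrm{cap}}_i(a)+g_ia\}.\tag{5}$$

### 3.4 Complexity Analysis

A round uses $K^2N=\kappa^{-O(1)}\log^2s$ trainings. By Lemma 4.3, each vertex lies in only $\mathrm{poly}(1/\eta)$ of the components in Step 4. The remaining work in a round is therefore $m\cdot\mathrm{poly}(K)$ arithmetic operations and evaluations of $\psi_e,\psi_e'$. The grid has $O(\kappa^{-1}\log(1/\tau))$ points, and Theorem 4.4 gives $O(\log(mW/\tau))$ rounds for each.

## 4 ERROR ANALYSIS

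### 4.1 Unified Error Analysis

In the next three lemmas, $a>0$ and $0<\eta\le1/2$.

**Lemma 4.1.** *For $A\subseteq S$, we have $\ell_i(A)\le\mathrm{cap}_i(a)$ for every $i\in A$, and*
$$\sum_{i\in A}\ell_i(A)\ge(1-\eta)^P\,\mathrm{cap}_A(a).$$

**Lemma 4.2 (Nonlinear isolation).** *There is $R=\eta^{-O(1)}$ with the following property. Let $A_1,\dots,A_K\subseteq S$ be disjoint, and let $u_k=u_{A_k,a}$. For every $\nu\ge2$, the function $v_k=(u_k-u_{(\nu)})_+$ is $(A_k,a)$-admissible with values in $[0,a]$, and fewer than $\nu$ of these functions are nonzero at any vertex. For some $\nu\in\{2,\dots,R\}$,*
$$\sum_k\mathcal D(v_k)\le(1+\eta)\sum_k\mathrm{cap}_{A_k}(a).$$

**Remark 1.** The bound $R$ does not depend on the graph or on $K$. For the quadratic loss, superposition gives $\sum_ku_k\le a$, so few responses can be large at one vertex. The lemma recovers a substitute for this fact from the minimality of the $u_k$.

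**Lemma 4.3 (Decoding).** *Let $\Lambda=\lceil2R/\eta\rceil$. There is $\beta=\eta^{O(1)}$ with the following property. Suppose $v_{\rho,k}:V\to[0,a]$ is $(A_{\rho,k},a)$-admissible, and that for each $\rho$ fewer than $R$ of these functions are nonzero at any vertex. Then each $z_i$ in (4) is $(\{i\},a)$-admissible, fewer than $\Lambda$ of the $z_i$ are nonzero at any vertex, and*
$$\sum_{i\in\mathcal A}\mathcal D(z_i)\le\frac{1+2\eta}{(1-\eta)^{P}}\cdot\frac1K\sum_{\rho,k}\mathcal D(v_{\rho,k}).$$

### 4.2 Error Bounds of Approximate CV

The lemmas show that the upper and lower bounds nearly agree in total. Removing the accepted labels and repeating turns this into a guarantee for every label.

**Theorem 4.4.** *For $M$-regular losses, $0<|a|\le1$ and $0<\kappa\le1/2$, the procedure of Section 3.2 stops after $O(\log(2mW/|a|))$ rounds. For every $i\in S$,*
$$\mathrm{cap}_i(a)\le\widetilde{\mathrm{cap}}_i(a)\le(1+\kappa)\,\mathrm{cap}_i(a).$$

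**Theorem 4.5 (Main theorem).** *For every $M$ there is a constant $C$ with the following property. Consider any instance of (1) with $M$-regular losses, and let $\varepsilon,\tau\in(0,1/2]$. The deterministic estimates (5) satisfy*
$$|\tilde r_i-r_i|\le\varepsilon|r_i|+\tau\qquad\text{for every } i\in S.$$
*They use $O(\varepsilon^{-C}\log^4(mW/\tau))$ trainings and $O\big(m\,\varepsilon^{-C}\log^{C}(mW/\tau)\big)$ further operations.*

**Corollary 4.6.** *Fix $1<p<\infty$, and let each $\psi_e(x)$ be $w_e|x|^p$ or $w_ex^2$. If $W$ and $1/\tau$ are at most $\exp(\log^{O(1)}m)$, estimates with this guarantee can be computed with high probability in time $m^{1+o(1)}\varepsilon^{-C}$.*

**Remark 2.** The exponent $C$ given by our proof is large. These are complexity results, and we make no claim about practical running time.

## 5 EXTENSIONS

The lower bounds use the *Orthogonal Vectors Hypothesis* (OVH). It states that, for any $\delta>0$, no randomized $O(n^{2-\delta})$-time algorithm can decide whether two families of $n$ subsets of $\{1,\dots,\lceil\log^2n\rceil\}$ contain a disjoint pair, one set from each family. It follows from the randomized Strong Exponential Time Hypothesis [19].

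### 5.1 Non-differentiable Losses

For $p=1$ we use (1) with $\psi_e(x)=w_e|x|$. For $p=\infty$ we use unweighted graphs, where the model satisfies

$$f(v)=\tfrac12\Big(\max_{u\sim v}f(u)+\min_{u\sim v}f(u)\Big)\quad\text{at every unlabeled }v.\tag{6}$$

On a finite connected graph with at least one label, (6) has a unique solution [11, 16].

**Theorem 5.1.** *Assume OVH and let $\delta>0$. No randomized $O(m^{2-\delta})$-time algorithm computes all LOO predictions in either of the following settings:*

*(a) $p=1$, binary labels, polynomially bounded integer weights, and additive error $1/3$;*

*(b) $p=\infty$, labels in $[0,1]$, and additive error $10^{-6}$.*

Part (a) adapts the standard reductions for reachability counting and single-source maximum flow [4, 10]. One training in (a) is a minimum cut and takes time $m^{1+o(1)}$ [5]. Retraining for every label is thus essentially optimal in the worst case.

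### 5.2 General t-Fold CV

**Proposition 5.2.** *For $\psi_e(x)=w_ex^2$ and any partition into $t\ge2$ folds, $O(\varepsilon^{-1}\log s)$ trainings on subsets of the labels give all $t$-fold predictions to additive error $\varepsilon$, with probability at least $1-1/(3s)$.*

**Theorem 5.3.** *Fix $1<p<\infty$ with $p\ne2$, and assume OVH. There is $C=C(p)$ such that, for any $\delta>0$, no randomized $O(m^{2-\delta})$-time algorithm computes all $t$-fold predictions of $p$-Laplacian learning to additive error $\log^{-C}m$. This holds even when every fold has two labels and $W\le\exp(\log^Cm)$.*

**Remark 3.** The reduction builds a monotone circuit out of the graph. One held-out label switches an input, and the second reads the output through a very light edge. Corollary 4.6 computes all LOO predictions on the same instances, to the same accuracy, in almost-linear time.

**Remark 4.** The lower bounds concern individual predictions. A bounded average CV score can be estimated to additive error $\varepsilon$ by sampling $O(\varepsilon^{-2})$ folds.

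## 6 APPLICATIONS

### 6.1 Model Selection

Let $Q=(s^{-1}\sum_ir_i^2)^{1/2}$, and define $\tilde Q$ in the same way from (5). Theorem 4.5 and the triangle inequality give $|\tilde Q-Q|\le\varepsilon Q+\tau$. This implies the following.

**Corollary 6.1.** *Among finitely many instances of (1) with regular losses, the one minimizing $\tilde Q$ satisfies*
$$Q\le\frac{(1+\varepsilon)\min Q+2\tau}{1-\varepsilon}.$$

The candidates may differ in the graph, the exponent and the regularization weights. The guarantee remains relative when a few labels carry the entire error, a case in which sampling folds is unreliable.

### 6.2 Isolating p-Capacities

Set all labels to zero and take $\psi_e(x)=w_e|x|^p$ with $1<p<\infty$. Then $\mathrm{cap}_i(1)$ is the $p$-capacity between terminal $i$ and all other terminals. Theorem 4.4 approximates all of these within a factor $1+\kappa$ from $\mathrm{poly}(\log(mW),1/\kappa)$ solves. This is an approximate analogue of the isolating cuts lemma [1, 12] for every such $p$.

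## 7 CONCLUSION

For graph learning with regular losses, all leave-one-label-out residuals can be approximated from polylogarithmically many trainings, on any graph with a quasi-polynomial weight ratio. Under OVH, fast LOO is possible in the $p$-Laplacian family exactly for $1<p<\infty$, and fast $t$-fold prediction for general $t$ is possible exactly for $p=2$. We have not treated deletion of a vertex together with its edges, or vector-valued models.

## REFERENCES

[1] A. Abboud, R. Krauthgamer, O. Trabelsi. Subcubic algorithms for Gomory–Hu tree in unweighted graphs. STOC, 2021.

[2] A. Beurling, L. Ahlfors. The boundary correspondence under quasiconformal mappings. Acta Math., 1956.

[3] A. Blum, S. Chawla. Learning from labeled and unlabeled data using graph mincuts. ICML, 2001.

[4] M. Borassi. A note on the complexity of computing the number of reachable vertices in a digraph. Inf. Process. Lett., 2016.

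[5] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS, 2022. arXiv:2203.00671.

[6] L. Diening, C. Kreuzer. Linear convergence of an adaptive finite element method for the p-Laplacian equation. SIAM J. Numer. Anal., 2008.

[7] A. El Alaoui, X. Cheng, A. Ramdas, M. Wainwright, M. Jordan. Asymptotic behavior of ℓp-based Laplacian regularization in semi-supervised learning. COLT, 2016.

[8] R. Giordano, W. Stephenson, R. Liu, M. Jordan, T. Broderick. A Swiss army infinitesimal jackknife. AISTATS, 2019.

[9] W. Kautz, R. Singleton. Nonrandom binary superimposed codes. IEEE Trans. Inf. Theory, 1964.

[10] R. Krauthgamer, O. Trabelsi. Conditional lower bounds for all-pairs max-flow. ACM Trans. Algorithms, 2018.

[11] R. Kyng, A. Rao, S. Sachdeva, D. Spielman. Algorithms for Lipschitz learning on graphs. COLT, 2015.

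[12] J. Li, D. Panigrahi. Deterministic min-cut in poly-logarithmic max-flows. FOCS, 2020.

[13] H. Lin et al. On the accuracy of approximate leave-one-out with blockwise nonsmooth regularization in high-dimensions. arXiv:2610.27502, 2026.

[14] O. Livne. A near-linear-time solver for graph p-Laplacian semi-supervised learning via continuation in p. arXiv:2607.03503, 2026.

[15] P. Nobel, D. LeJeune, E. Candès. RandALO: Out-of-sample risk estimation in no time flat. arXiv:2409.09781, 2024.

[16] Y. Peres, O. Schramm, S. Sheffield, D. Wilson. Tug-of-war and the infinity Laplacian. J. Amer. Math. Soc., 2009.

[17] K. Rahnama Rad, A. Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. J. R. Stat. Soc. B, 2020.

[18] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.

[19] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci., 2005.

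[20] A. Wilson, M. Kasy, L. Mackey. Approximate cross-validation: Guarantees for model assessment and selection. AISTATS, 2020.

[21] X. Zhang, W. S. Lee. Hyperparameter learning for graph based semi-supervised learning algorithms. NIPS, 2006.

[22] B. Zhu, Y. Liu. General approximate cross validation for model selection: Supervised, semi-supervised and pairwise learning. ACM Multimedia, 2021.

[23] X. Zhu, Z. Ghahramani, J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. ICML, 2003.

## SUPPLEMENTARY MATERIAL

### A Properties of Regular Losses

Inequalities of the following kind are standard for shifted power functions [6]. We derive them from Definition 2.1.

**Lemma A.1.** *Let $\psi$ be $M$-regular, and let $B_x(\delta)=\psi(x+\delta)-\psi(x)-\psi'(x)\delta$. Put $\sigma=\log_2(1+1/M)$, $C_0=M(2P)^P$ and $\omega=\psi'(1)-\psi'(-1)$. For $0<\lambda\le1$:*

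- *(a) $B_x(-\delta)\le MB_x(\delta)$.*
- *(b) $B_x(\delta/\lambda)\le\lambda^{-P}B_x(\delta)$.*
- *(c) $B_x(\lambda\delta)\le2\lambda^{1+\sigma}B_x(\delta)$.*
- *(d) $B_x(\delta\pm\xi)\le(1+\lambda)B_x(\delta)+C_0\lambda^{-P}B_x(\xi)$.*
- *(e) $B_x(\delta)\le M\lambda B_x(\xi)+PM(2/\lambda)^PB_{x+\xi}(\delta)$.*
- *(f) If $|x|,|\delta|\le1$, then $\omega(|\delta|/2)^P/(PM)\le B_x(\delta)\le P\omega$.*

*Proof.* Write $B=B_x$. Regularity gives $|B'(-\delta)|\le M|B'(\delta)|$ and
$$(1+1/M)|B'(\delta)|\le|B'(2\delta)|\le(1+M)|B'(\delta)|.$$
Integration yields (a) and $2^{1+\sigma}B(\delta)\le B(2\delta)\le PB(\delta)$. By convexity, $\delta B'(\delta)\le B(2\delta)\le PB(\delta)$, which integrates to (b).

For (c), choose $k$ with $2^{-k-1}<\lambda\le2^{-k}$. Then
$$B(\lambda\delta)\le\lambda2^kB(2^{-k}\delta)\le\lambda2^{-k\sigma}B(\delta)\le2\lambda^{1+\sigma}B(\delta).$$

For (d), put $q=\lambda/(2P)$. Convexity and (b) give
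$$B(\delta+\xi)\le(1-q)^{-P}B(\delta)+q^{-P}B(\xi),$$
and $(1-q)^{-P}\le1+\lambda$. Use (a) for the minus sign.

Next, for $0<|\delta|\le H$,
$$\psi'(x+H)-\psi'(x-H)\le\frac PH\big(B_x(H)+B_x(-H)\big)\le\frac{2PM}H\Big(\frac H{|\delta|}\Big)^PB_x(\delta).\tag{7}$$

If $|\delta|\le\lambda|\xi|$, then (e) follows from (a) and convexity. Otherwise, $x$ and $x+\delta$ both lie within $H=2|\delta|/\lambda$ of $x+\xi$. Combine $B_x(\delta)\le|\delta|\,|\psi'(x+\delta)-\psi'(x)|$ with (7) at the point $x+\xi$.

The lower bound in (f) is (7) with $H=2$. The upper bound follows from $B_x(\delta)\le\psi'(2)-\psi'(-2)\le(1+M)\omega$. ∎

Each $D_e$ is such a function $B_x$. Rescaling a minimizer shows that $\mathrm{cap}_A$ also satisfies (a), (b) and (c).

### B Proof of Lemma 4.1

Convexity on each edge gives $\mathcal D(u\vee u')+\mathcal D(u\wedge u')\le\mathcal D(u)+\mathcal D(u')$. If $u$ and $u'$ are minimizers with $u\le u'$ on $S$, uniqueness therefore forces $u\wedge u'=u$. Constants are minimizers. Hence, for $b>0$ and $i\in A$,
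$$0\le u_{\{i\},b}\le u_{A,b}\le b.\tag{8}$$

The two middle functions agree at $i$, and $\partial_i\mathcal D$ is nonincreasing in every other coordinate. Thus $\partial_i\mathcal D(u_{A,b})\le\partial_i\mathcal D(u_{\{i\},b})$.

The function $\mathcal D$ is convex, and its partial derivatives at $u_{A,b}$ vanish outside $S$. So $\sum_{i\in A}\partial_i\mathcal D(u_{A,b})$ is a subgradient of $\mathrm{cap}_A$ at $b$. With $h=a/N$, we obtain
$$\ell_i(A)\le\sum_{j=1}^{N-1}\big[\mathrm{cap}_i((j+1)h)-\mathrm{cap}_i(jh)\big]\le\mathrm{cap}_i(a)$$
and
$$\sum_{i\in A}\ell_i(A)\ge\sum_{j=1}^{N-1}\big[\mathrm{cap}_A(jh)-\mathrm{cap}_A((j-1)h)\big]=\mathrm{cap}_A(a-h).$$
By Lemma A.1(b), the last quantity is at least $(1-\eta)^P\mathrm{cap}_A(a)$. ∎

### C Proof of Lemma 4.2

By (8), $0\le u_k\le a$. At a labeled vertex at most one $u_k$ is nonzero, so $u_{(\nu)}=0$ on $S$ for $\nu\ge2$. This gives admissibility. The range and overlap claims are immediate.

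**Energy by rank.** Identify each edge with $[0,1]$ and interpolate each $u_k$ linearly, with slope $\nabla_eu_k$. Define $u_{(j)}$ and $v_k$ at interior points by the same pointwise formulas. Each edge splits into finitely many intervals on which the order of the $u_k$ is fixed. Put
$$\Gamma_j=\sum_e\int_0^1D_e(u_{(j)}'),\qquad\Gamma=\sum_j\Gamma_j=\sum_k\mathrm{cap}_{A_k}(a).$$
Here $\Gamma_j=0$ for $j>K$.

On each interval, the nonzero $v_k$ are among the functions $u_{(j)}-u_{(\nu)}$ with $j<\nu$. Minimality of the $u_k$, followed by Jensen's inequality on each edge, gives
$$\Gamma\le\sum_k\mathcal D(v_k)\le\sum_{j<\nu}\sum_e\int_0^1D_e\big(u_{(j)}'-u_{(\nu)}'\big).$$

Let $\theta=1/(2P)$. Apply Lemma A.1(d) to the $j$-th term with $\lambda=(j/\nu)^\theta$. Since $\sum_{j<\nu}(\nu/j)^{1/2}\le2\nu$,
$$\Gamma\le\sum_k\mathcal D(v_k)\le\sum_{j<\nu}\Gamma_j+\Delta_\nu,\qquad \Delta_\nu:=\sum_{j<\nu}(j/\nu)^\theta\Gamma_j+2C_0\nu\Gamma_\nu.\tag{9}$$
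In particular, $\sum_{j\ge\nu}\Gamma_j\le\Delta_\nu$ for every $\nu\ge2$.

**A moment bound.** Let $\alpha=1/(8P+4C_0)$, so that $\alpha\le\theta/2$. Put $Z=\sum_jj^\alpha\Gamma_j$, which is finite. Comparison with integrals gives
$$\sum_{\nu=2}^j\nu^{\alpha-1}\ge\frac{j^\alpha-2}\alpha,\qquad\sum_{\nu>j}\nu^{\alpha-1-\theta}\le\frac{j^{\alpha-\theta}}{\theta-\alpha}\le4Pj^{\alpha-\theta}.$$

Multiply the tail inequality by $\nu^{\alpha-1}$ and sum over $\nu\ge2$:
$$\frac{Z-2\Gamma}\alpha\le\sum_{\nu\ge2}\nu^{\alpha-1}\Delta_\nu\le(4P+2C_0)Z=\frac Z{2\alpha}.$$
Hence $Z\le4\Gamma$, and the middle sum is at most $2\Gamma/\alpha$.

Take $R=\lceil(2+2/\eta)^{1/\alpha}\rceil$. Some $\nu\in\{2,\dots,R\}$ then has $\Delta_\nu\le2\Gamma/(R^\alpha-2)\le\eta\Gamma$. Substituting in (9) finishes the proof. ∎

### D Proof of Lemma 4.3

Choose $\beta=\eta^{O(1)}$ such that
$$\beta\le\eta/\Lambda,\qquad 4C_0\eta^{-P}\Lambda(2\Lambda\beta)^\sigma\le\eta.$$

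**Admissibility.** We have $\bar v_i(i)=a$, and $\bar v_i\le\beta a\le\eta a$ on $S\setminus\{i\}$. So $z_i$ is $(\{i\},a)$-admissible.

**Overlap.** Fix a vertex $x$. Fewer than $RK$ pairs $(\rho,k)$ have $v_{\rho,k}(x)>0$. If $z_i(x)>0$, more than $\eta K$ of these pairs have the form $(\rho,h_i(\rho))$. Two indices share at most $\beta K$ pairs. So $\Lambda$ such indices would account for more than
$$\Lambda\eta K-\Lambda^2\beta K/2\ge\Lambda\eta K/2\ge RK$$
pairs, a contradiction.

**Energy.** Fix an edge $e$. Let $J$ be the set of indices $i$ for which $z_i$ is nonzero at an endpoint, so $|J|\le2\Lambda$. Put
$$\xi_{\rho,k}=\nabla_ev_{\rho,k},\qquad T=\frac1K\sum_{\rho,k}D_e(\xi_{\rho,k}).$$

For $i\in J$, let $I_i$ be the set of $\rho$ at which $h_i$ agrees with $h_j$ for some other $j\in J$. Then $\beta_i:=|I_i|/K\le2\Lambda\beta$. Write $\nabla_e\bar v_i=X_i+Y_i$, where
$$X_i=\frac1K\sum_{\rho\notin I_i}\xi_{\rho,h_i(\rho)},\qquad Y_i=\frac1K\sum_{\rho\in I_i}\xi_{\rho,h_i(\rho)}.$$

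No pair $(\rho,k)$ occurs in two of the sums $X_i$. Jensen's inequality and $D_e(0)=0$ give $\sum_{i\in J}D_e(X_i)\le T$.

If $I_i$ is nonempty, $Y_i$ is $\beta_i$ times an average over $I_i$. Lemma A.1(c) and Jensen's inequality give $D_e(Y_i)\le2\beta_i^\sigma T$. This also holds when $I_i$ is empty. By Lemma A.1(d),
$$\sum_{i\in J}D_e(\nabla_e\bar v_i)\le(1+\eta)T+4C_0\eta^{-P}\Lambda(2\Lambda\beta)^\sigma T\le(1+2\eta)T.$$

Finally, $\nabla_ez_i$ lies between $0$ and $\nabla_e\bar v_i/(1-\eta)$, and it vanishes for $i\notin J$. Apply Lemma A.1(b) and sum over the edges. ∎

### E Proof of Theorem 4.4

Restricting $z_i$ to the component of $i$ preserves admissibility. It leaves each edge difference unchanged or sets it to zero. Together with Lemma 4.1, this gives
$$L_i\le\mathrm{cap}_i(a)\le U_i\le\mathcal D(z_i).$$

Let $\bar\Gamma=K^{-1}\sum_{\rho,k}\mathrm{cap}_{A_{\rho,k}}(a)$. The three lemmas give
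$$\sum_{i\in\mathcal A}L_i\ge(1-\eta)^P\bar\Gamma,\qquad\sum_{i\in\mathcal A}U_i\le\frac{(1+\eta)(1+2\eta)}{(1-\eta)^P}\bar\Gamma.$$
Therefore $\sum_{\mathcal A}(U_i-L_i)\le C_1\eta\sum_{\mathcal A}\mathrm{cap}_i(a)$ for a constant $C_1$, and every term on the left is nonnegative.

A label that is not accepted has $U_i-L_i\ge\kappa U_i/(1+\kappa)\ge\kappa\,\mathrm{cap}_i(a)/2$. With $\eta\le\kappa/(4C_1)$, each round thus at least halves the total capacity of the active labels.

By Lemma A.1(f) applied to the test functions $a\mathbf 1_{\{i\}}$, this total starts at no more than $2mP\max_e\omega_e$. Any $(\{i\},a)$-admissible function changes by at least $|a|/m$ on some edge of a path from $i$ to another label. Hence
$$\mathrm{cap}_i(a)\ge\frac{\min_e\omega_e}{PM}\Big(\frac{|a|}{2m}\Big)^P.\tag{10}$$
The active set is therefore empty after $O(\log(2mW/|a|))$ rounds. The accuracy claim follows from the acceptance rule. ∎

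### F Proof of Theorem 4.5

The operation counts are in Section 3.4. Fix $i$, and write $r=r_i$, $g=g_i$, $\mathrm{cap}=\mathrm{cap}_i$ and $\Phi(a)=\mathrm{cap}(a)+ga$.

If $r=0$, then $\hat f_{\setminus i}=\hat f$ and $g=0$, so $\tilde r_i=0$. Assume $r\ne0$. From $\Phi(r)\le\Phi(0)$ and $\Phi(r)\le\Phi(2r)$ we obtain
$$|gr|\le2^P\mathrm{cap}(r).\tag{11}$$

**Growth of $\Phi$.** Let $a=(1\pm\varepsilon)r$ and $z=u_{\{i\},a}-u_{\{i\},r}$. This function is $(\{i\},\pm\varepsilon r)$-admissible, so $\mathcal D(z)\ge\varepsilon^P\mathrm{cap}(r)/M$.

The model $\hat f_{\setminus i}=\hat f+u_{\{i\},r}$ is stationary wherever $z$ is nonzero. Hence $\Phi(a)-\Phi(r)=F(\hat f_{\setminus i}+z)-F(\hat f_{\setminus i})$ is the sum of the edge remainders at $\hat f_{\setminus i}$.

Apply Lemma A.1(e) on each edge, with $x=\nabla_e\hat f$, $\xi=\nabla_eu_{\{i\},r}$ and $\delta=\nabla_ez$. This gives
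$$\mathcal D(z)\le M\lambda\,\mathrm{cap}(r)+PM(2/\lambda)^P\big(\Phi(a)-\Phi(r)\big).$$
Taking $\lambda=\varepsilon^P/(2M^2)$ yields, for a constant $c_1>0$,
$$\Phi((1\pm\varepsilon)r)-\Phi(r)\ge c_1\varepsilon^{P^2+P}\mathrm{cap}(r).\tag{12}$$

**The case $|r|\ge\tau'$.** Some grid point $b$ lies between $r/(1+\kappa)$ and $r$. By Theorem 4.4 and (11),
$$\Phi(\tilde r_i)\le(1+\kappa)\mathrm{cap}(b)+gb\le\Phi(r)+\kappa(1+2^P)\mathrm{cap}(r).$$
If $c<c_1/(1+2^P)$, then (12) and convexity of $\Phi$ give $|\tilde r_i-r|\le\varepsilon|r|$.

**The case $0<|r|<\tau'$.** Since $0\in\mathcal G$, we have $\Phi(\tilde r_i)\le0$. By (11), $\mathrm{cap}(\tilde r_i)\le2^P|\tilde r_i/r|\,\mathrm{cap}(r)$.

If $|\tilde r_i|>|r|$, Lemma A.1(a) and (c) give $\mathrm{cap}(r)\le2M|r/\tilde r_i|^{1+\sigma}\mathrm{cap}(\tilde r_i)$. Combining the two inequalities gives $|\tilde r_i|\le(2^{P+1}M)^{1/\sigma}|r|$, which also holds when $|\tilde r_i|\le|r|$. For small enough $c$, it follows that $|\tilde r_i-r|\le\tau$. ∎

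### G Proof of Corollary 4.6

We use this case of the convex flow theorem in [5, Section 10]. Let the edge costs be $c_e|\phi_e|^{q_e}-b_e\phi_e$, with exponents $q_e>1$ from a fixed finite set and with $c_e$, $1/c_e$, $|b_e|$ quasi-polynomially bounded. For any fixed $C'$, a circulation within $\exp(-\log^{C'}m)$ of minimum cost can be found with high probability in time $m^{1+o(1)}$.

**One training.** Normalize the least weight to $1$. Extend the labels by zero to a function $y^\circ$, and put $b_e=\nabla_ey^\circ$. Contract $S$ to one vertex and discard loops.

If $f$ is the trained model, then $\phi_e=\psi_e'(\nabla_ef)$ is a circulation. It minimizes $\sum_e(\psi_e^*(\phi_e)-b_e\phi_e)$, because the gradient of this cost is $\nabla(f-y^\circ)$, which is orthogonal to all circulations.

The excess cost of any other circulation is the sum of the first-order Taylor remainders of the power functions $\psi_e^*$. For $|\cdot|^q$, the remainder at $\phi$ with increment $\delta$ is at least $c_q\delta^2(|\phi|+|\delta|)^{q-2}$. So the solver recovers every $\phi_e$ to any prescribed inverse quasi-polynomial accuracy. Applying $(\psi_e^*)'$ and summing along a spanning tree recovers $f$ to any such accuracy $\zeta$ in the maximum norm.

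**Inexact trainings.** If $\varepsilon<1/m$, retrain for every label. Otherwise run the algorithm with these approximate models, keeping the labels exact and clipping each response to the interval between $0$ and its amplitude.

Admissibility and sparsity in Step 3 still hold exactly, so Lemma 4.3 applies to the computed functions. Sorting is Lipschitz, and the losses and their derivatives are Hölder continuous on bounded intervals. The sparsified energies, the evaluations of $\mathcal D$, and the numbers $L_i$ and $g_i$ therefore incur additive errors at most $(mW/\varepsilon)^{O(1)}\zeta^{\min(1,p-1)}$.

Take $\zeta=(\varepsilon\tau/(mW))^{C''}$ with $C''$ large. These errors are then below $\eta/s$ times the bound (10), at every nonzero grid point. Subtract the error bound from $L_i$ and add it to $U_i$, and absorb the error in $g_ia$ into $\widetilde{\mathrm{cap}}_i(a)$ in the same way. Sections E and F now apply with adjusted constants. Polylogarithmically many bits of precision suffice. ∎

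### H Proof of Theorem 5.1

In this section and in Section J, $\mathsf A$ and $\mathsf B$ are the two families of $n\ge3$ sets, with members $a$ and $b$ and ground elements $k$. Delete the elements that lie in no $a$. We may then assume that every $b$ is nonempty, since otherwise a disjoint pair exists.

**(a)** Create a vertex for each $a$, $k$ and $b$, and two anchor vertices labeled $0$ and $1$, joined by an edge. Label every $a$ with $0$. On $[0,1]^V$, consider
$$\mathcal E(f)=2nX(f)+2\sum_bf(b)-(2n-1)\sum_af(a),$$
where
$$X(f)=\sum_a\sum_{k\in a}(f(a)-f(k))_++\sum_b\sum_{k\in b}(f(k)-f(b))_+.$$

We have $2x_+=|x|+x$. On $[0,1]$, a linear term $cf(v)$ equals $c|f(v)-0|$ if $c>0$, and equals $|c|\,|f(v)-1|$ plus a constant if $c<0$. Thus $\mathcal E$ is, up to a constant, an objective (1) with $p=1$, $O(n\log^2n)$ edges and integer weights $O(n^2)$. The linear coefficients at all $a$ and $b$ are nonzero, so the graph is connected. By clipping, all minimizers take values in $[0,1]$.

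Remove the label of one $a$ and fix $f(a)=x$. Let $n_a$ be the number of sets $b$ meeting $a$. Each of them has $f(b)\ge x-X(f)$, so
$$\mathcal E(f)\ge(2n_a-2n+1)x.$$
Equality holds when $f=x$ on $a$, on its elements and on the sets meeting it, and $f=0$ on the other non-anchor vertices.

The LOO prediction at $a$ is therefore $0$ if $n_a=n$, and $1$ otherwise. These predictions decide the instance.

**(b)** Use anchor vertices labeled $0$, $610$, $640$, $700$ and $1000$, and give each vertex $a$ the label $1016$. Add the following unlabeled vertices.

- For each $a$, a vertex $a^\circ$ adjacent to $a$ and to the anchors $0$ and $1000$.
- For each $k$, a vertex adjacent to the anchor $700$ and to every $a^\circ$ with $k\in a$.
- For each $b$, a vertex adjacent to the anchor $640$ and to every $k\in b$.
- A vertex $z$ adjacent to the anchor $610$ and to every $b$. Join $z$ to each $a$ by a separate path of $100$ edges.

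Remove the label of one $a$. Assign the values below, and interpolate linearly along all paths, including the $101$-edge path from $a^\circ$ through $a$ to $z$.

| Vertex | Value |
|---|---|
| $a'^{\circ}$ | $500$ if $a'=a$, otherwise $508$ |
| $k$ | $600$ if $k\in a$, otherwise $604$ |
| $b$ | $620$ if $b$ meets $a$, otherwise $622$ |
| $z$ | $615$ if every $b$ meets $a$, otherwise $616$ |

All path neighbors of $z$ have values in $[613,620]$. Each listed value is the mean of its largest and smallest neighboring values. So this assignment is the unique solution of (6).

The LOO prediction at $a$ is $500+(f(z)-500)/101$. After dividing all labels by $1016$, its two possible values differ by more than $9\cdot10^{-6}$. The graph has $O(n\log^2n)$ edges, so the claim follows. ∎

### I Proof of Proposition 5.2

Assign the folds independently and uniformly to $\lceil4/\varepsilon\rceil$ groups, and train once without each group. If no label remains, use the zero function.

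Fix $i\in S_k$. Let $\pi$ be the hitting distribution on $S\setminus S_k$ of the weighted random walk from $i$. Let $f'$ be the model for the group containing $S_k$. Both $f'$ and $\hat f_{\setminus S_k}$ are harmonic outside $S\setminus S_k$. Hence
$$|f'(i)-\hat f_{\setminus S_k}(i)|\le\sum_j\pi_j|f'(j)-y_j|\le\sum_j\pi_j\mathbf 1\{j\text{ is in the group of }S_k\}.$$

The expectation is at most $\varepsilon/4$, so the error exceeds $\varepsilon$ with probability at most $1/4$. Take medians over $O(\log s)$ repetitions and apply a union bound. ∎

### J Proof of Theorem 5.3

Constants in this section depend on $p$. Let $\varphi(x)=\mathrm{sgn}(x)|x|^{p-1}$. A *gate* with bias $J\in[-2,2]$ maps inputs $u,v$ to the unique $z$ satisfying
$$\varphi(u-z)+\varphi(v-z)=J.$$
A gate is monotone and commutes with translations, so it is $1$-Lipschitz in the maximum norm. Its output is within $1$ of the interval spanned by its inputs. With $J=0$ it computes the mean. With equal inputs it adds any chosen constant in $[-1,1]$.

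**Step 1: a mean that favors the larger input.** For $0<h\le1$, put $h^*=\mathrm{sgn}(p-2)\,h$. Let $G_h(u,v)$ be the output of the gate with bias $2\varphi(h^*)$, plus $h^*$. This takes two gates. Since $G_h(u,u)=u$, the value $G_h(u,v)$ lies between $u$ and $v$.

For $\delta>0$ with $\delta\ne h$, the derivative of $\varphi(h^*+\delta)+\varphi(h^*-\delta)$ in $\delta$ is
$$(p-1)\big(|h^*+\delta|^{p-2}-|h^*-\delta|^{p-2}\big)>0.$$
This is where $p\ne2$ is used. It follows that $G_h(u,v)>(u+v)/2$ whenever $u\ne v$. By homogeneity,
$$G_h(u,v)=\frac{u+v}2+h\,\chi\Big(\frac{|u-v|}h\Big),$$
where $\chi$ is continuous and $0<\chi(x)\le x/2$ for $x>0$. Let $c_0$ be the minimum of $\chi$ on $[1/2,1]$.

Let $q$ be a power of two in $[\log_2n,\,2\log_2n]$. Using mean gates, form $\bar G=q^{-1}\sum_{j=0}^{q-1}G_{2^{-j}}$, and put $\mu=c_0/q$. If $2^{-q}\le|u-v|\le1$, one of these scales has $|u-v|/h\in[1/2,1]$. Therefore, for all $u,v\in[0,1]$,
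$$\frac{u+v}2+\mu|u-v|-2^{-q}\le\bar G(u,v)\le\max(u,v).\tag{13}$$

**Step 2: maximum and minimum.** Let $L=q^3$. For inputs $u,v\in[0,1]$, start with a row of $L$ copies of $u$ followed by $L$ copies of $v$. Obtain each new row by applying $\bar G$ to adjacent entries. After $2L-1$ steps one entry remains, and it lies between $u$ and $v$.

Suppose $u\ge v$; the other case is symmetric. By (13), each entry is at least $(\frac12+\mu)$ times its left input, plus $(\frac12-\mu)$ times its right input, minus $2^{-q}$. The last entry is therefore at least
$$u-\Pr\big[\mathrm{Bin}(2L-1,\tfrac12-\mu)\ge L\big]-2L\,2^{-q}\ \ge\ u-e^{-2c_0^2q}-2q^32^{-q},$$
by Hoeffding's inequality. So polylogarithmically many gates compute $\max(u,v)$ to error $n^{-\Omega(1)}$. Negating all biases gives the minimum.

For inputs $x_a\in\{0,1\}$, consider
$$\min_{b\in\mathsf B}\ \max_{k\in b}\ \max_{a\ni k}\ x_a.\tag{14}$$
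If exactly one $x_a$ equals $1$, then (14) is $0$ precisely when $a$ is disjoint from some $b$. Compute each innermost maximum once, and use balanced binary trees throughout. This gives a circuit that evaluates (14) to error $o(1)$. It has $N_0=n\log^{O(1)}n$ gates and depth $d_0=\log^{O(1)}n$, and all its intermediate values lie in $[-1,2]$.

**Step 3: from the circuit to a graph.** Put $\gamma=1/(10(d_0+1))$ and $\bar p=\max(1,p-1)$. Let $H=C_2\gamma^{-\bar p}$ for a large constant $C_2$, and let
$$\vartheta=\frac1{(2N_0+n)(2H)^p}.$$
Build the following graph.

- Four anchors have labels $-H$, $0$, $1$, $H$ and are joined by a path of unit edges.
- Each input $a$ is a vertex labeled $0$, joined to the anchor $1$ with weight $1$.
- Each gate at depth $j\ge1$ is an unlabeled vertex, joined to each of its two inputs with weight $\vartheta^j$. Parallel edges are merged by adding weights.
- If that gate has bias $J\ne0$, it is also joined to the anchor $-\mathrm{sgn}(J)H$ with weight $\vartheta^j|J|H^{1-p}$.
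- There are $n$ *readers*. Each is a leaf labeled $0$, joined to the output gate with weight $\vartheta^{d_0+1}$.

Pair each input with its own reader to form a fold, and split the anchors into two further folds.

Remove the fold containing $a$, and let $f$ be the trained model. All its values lie in $[-H,H]$. We claim that every vertex of depth $j$ is within $(j+1)\gamma$ of its value in the circuit with $x_a=1$ and all other inputs $0$.

Divide the stationarity equation at an unlabeled vertex of depth $j$ by $p\vartheta^j$. Edges to deeper gates and to readers contribute at most $(2N_0+n)\vartheta(2H)^{p-1}\le1/H$ in absolute value. At $a$ this gives $|\varphi(1-f(a))|\le1/H$, which proves the claim for $j=0$.

At a gate $v$ with inputs $u_1,u_2$, it gives $|\Psi(f(v))|\le1/H$, where
$$\Psi(z)=\varphi(f(u_1)-z)+\varphi(f(u_2)-z)-J\,\varphi\big(1+\mathrm{sgn}(J)z/H\big).$$
The function $\Psi$ is decreasing. Let $z_0$ be the output of the ideal gate on $f(u_1),f(u_2)$. By induction these inputs lie in $[-2,3]$, so $z_0\in[-3,4]$.

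On bounded intervals, $\varphi(x+\gamma)-\varphi(x)\ge c\gamma^{\bar p}$ for a constant $c>0$. Also, the last term of $\Psi$ equals $-J+O(1/H)$ near $z_0$. For large $C_2$, it follows that
$$\Psi(z_0-\gamma)>1/H,\qquad\Psi(z_0+\gamma)<-1/H.$$
Hence $|f(v)-z_0|\le\gamma$. Gates are $1$-Lipschitz, so the claim follows. The same argument allows $\vartheta$ to be rounded down to a power of two and the bias weights to be rounded to relative precision $1/H$.

The held-out reader takes the value of the output gate. For large $n$, its prediction is thus within $1/5$ of (14). After an affine rescaling of the labels to $[0,1]$, predictions with additive error $1/(10H)$ decide whether a disjoint pair exists.

Finally, $H=\log^{O(1)}n$, $m=n\log^{O(1)}n$ and $W=\exp(\log^{O(1)}n)$, and the graph can be built in time $n\log^{O(1)}n$. An $O(m^{2-\delta})$-time algorithm would therefore refute OVH. ∎
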